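# Instance-Optimal Least-Squares Solvers with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately a given distributed least-squares instance can be solved when both its Hessian and its linear term are private. The benchmark is the error of the best Gaussian noise for the linearized solution map, designed with full knowledge of the instance. We construct a solver that is private on all data and, with high probability, comes within a factor $1+\eta$ of this benchmark at a small extra privacy cost. Under entrywise adjacency, accuracy needs only one condition: the Hessian must be at least polylogarithmically many adjacent steps from singularity, for fixed $\eta$ and budgets. Its smallest eigenvalue may be far below one step. For public quadratic losses and small $\delta$, no private solver improves on ours by more than $O(\log(1/\delta))$ throughout a neighborhood of such an instance, and the condition is necessary up to logarithmic factors. With encrypted aggregation against an eavesdropper, the error is independent of the network size.

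## I. Introduction

In distributed least squares, $n$ agents compute $x^*=-A^{-1}B\in\mathbb R^m$, where $A$ and $B$ are sums of sensitive local coefficients. Liu et al. [1] give two solvers that hide a change of size $\mu$ in any one coefficient. The first requires $\lambda_{\min}(A)>\sqrt n\,m\mu$. The second uses encrypted communication to obtain noisy copies of $A$ and $B$, and the mean-square error of its solution is left open. Both perturb the coefficients independently, whatever the geometry of the problem.

If $A$ were public, $x^*$ would be a linear query of $B$. The factorization mechanism then chooses correlated Gaussian noise by a semidefinite program and is optimal up to logarithmic factors [2]–[4]. Here the input of that program is private, so its optimal covariance cannot simply be used.

Several methods do adapt noise to private data. Smooth sensitivity [5] adapts its scale, under a smoothness requirement that worsens with the dimension. Posterior sampling [6] and the estimator of Brown et al. [7] use noise with covariance proportional to $A^{-1}$. This shape can be nearly a factor $m$ from optimal, as Section V shows. In a statistical model, Chen et al. [8] characterize private regression for general quadratic losses, with polynomial factors of the dimension left unresolved.

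We show that the error of the optimal factorization is attainable, including its leading constant, while $A$ stays private. The required distance from singularity is only polylogarithmic in the dimension. To our knowledge, no earlier solver has such a guarantee. The solver computes the *dual* variables of the semidefinite program privately and never reveals the covariance. The main step is a new formula for the covariance that is nearly optimal, monotone in the dual variables, and stable under changes of the data.

Several ingredients are borrowed. We use propose-test-release [9], and the observation that Gaussian samples with a stable covariance are private [10]. Updating ellipsoid weights from sketches appears in [11], and restoring feasibility by raising weights appears in [12]. The lower bound adapts the averaging argument of [13].

Section II states the problem. Section III gives a preliminary solver, and Section IV gives the main solver and the lower bounds. Section V works out examples and Section VI concludes. Proofs are in the Appendix.

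**Notation.** We write $\|x\|_Q^2=x^\top Qx$, $\operatorname{aco}$ for the absolutely convex hull, and $\mathrm{Lap}(b)$ for a Laplace variable of scale $b$. Constants in $O(\cdot)$ are universal. As in [1], $\bar\kappa_\epsilon$ is the inverse of $s\mapsto\Phi(s/2-\epsilon/s)-e^\epsilon\Phi(-s/2-\epsilon/s)$, where $\Phi$ is the normal distribution function. By [14, Theorem 8], $\mathcal N(0,\Sigma)$ and $\mathcal N(v,\Sigma)$ are $(\epsilon,\delta)$-indistinguishable exactly when $\|v\|_{\Sigma^{-1}}\le\bar\kappa_\epsilon(\delta)$. For $\epsilon\le1$, we have $\bar\kappa_\epsilon(\delta)^{-2}\le2\log(1.25/\delta)/\epsilon^2$.

## II. Problem Statement

Agent $i$ of a connected network holds $f_i(x)=\frac12x^\top A_ix+B_i^\top x$, with $A_i$ symmetric. The *instance* is $(A,B)=\sum_i(A_i,B_i)$. When $A\succ0$, put $C=A^{-1}$ and $x^*=-CB$.

We allow a more general adjacency than [1]. Fix a public finite set $\mathcal A$ spanning $\mathbb R^m$, and public *moves* $(E_k,b_k)$, $k=1,\dots,K$. Each $E_k$ equals $0$, $aa^\top$ or $aa'^\top+a'a^\top$ with $a,a'\in\mathcal A$. Each $b_k$ lies in $\{0\}\cup\pm\mathcal A$. The moves include $(0,a)$ for every $a\in\mathcal A$. Two instances are *adjacent* if they differ by $t(E_k,b_k)$ with $|t|\le\mu$.

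The *entrywise adjacency* of [1] has $\mathcal A=\{e_1,\dots,e_m\}$ and one move per coefficient, so $K=m(m+3)/2$.

**Definition 1.** A solver $\mathcal M$ is $(\epsilon,\delta)$-differentially private if $\mathbb P(\mathcal M(I)\in S)\le e^\epsilon\,\mathbb P(\mathcal M(I')\in S)+\delta$ for all adjacent instances $I,I'$ and all events $S$.

As in [1], the adversary is an eavesdropper, and we idealize Paillier encryption and real arithmetic. The agents add their encrypted data along a spanning tree. The root decrypts $(A,B)$, runs the solver and broadcasts its output. The eavesdropper learns only that output, so $n$ plays no further role. The root does see the sum; hiding it would require running the solver by secure multiparty computation.

The loss is $\|\hat x-x^*\|_Q^2$ with $Q=Q_0+\beta A$. Here $Q_0\succeq0$ and $\beta\ge0$ are public, and $Q_0\succ0$ if $\beta=0$. The choice $Q=I$ gives the squared error, and $Q=A/2$ gives the excess cost.

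Let $\|x\|_{\mathcal A}=\max_{a\in\mathcal A}|a^\top x|$, and define
$$
h=\max_{a\in\mathcal A}a^\top Ca,\qquad \Delta=1/h,\qquad R=\max\{1,\|x^*\|_{\mathcal A}\},\qquad d_k(x)=E_kx+b_k .
$$
We call $\Delta$ the *margin*, and set $\Delta=0$ unless $A\succ0$. Under entrywise adjacency, $\Delta$ is within a factor $2$ of the $\ell_1$ distance from the coefficients to a singular Hessian. It then lies between $\lambda_{\min}(A)$ and $m\lambda_{\min}(A)$.

For a finite spanning set $\mathcal V$, put
$$
\Gamma(\mathcal V)=\min\{\operatorname{tr}(Q\Sigma):\ \Sigma\succeq Cdd^\top C\ \text{ for all }d\in\mathcal V\}. \tag{1}
$$
Write $\Gamma=\Gamma(\{d_k(x^*)\})$ and $\Gamma_0=\Gamma(\mathcal A)$. The derivative of $x^*$ along move $k$ is $-Cd_k(x^*)$. Hence $\mu^2\Gamma/\bar\kappa_\epsilon(\delta)^2$ is exactly the least error of Gaussian noise that makes the linearized solution map $(\epsilon,\delta)$-private. This is our benchmark.

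**Assumption 1.** $A\succ0$, and $R\mathcal A\subseteq\chi\operatorname{aco}\{d_k(x^*)\}$ for a public $\chi\ge1$.

The assumption is used only for accuracy. The inclusion holds whenever $\chi\ge R$. Under entrywise adjacency it always holds with $\chi=2$: if $|x_q^*|=R$, then
$$x_q^*e_p=(x_q^*e_p+x_p^*e_q)-(x_p^*/x_q^*)\,x_q^*e_q.$$

Note that $\mathcal V\subseteq t\operatorname{aco}\mathcal V'$ implies $\Gamma(\mathcal V)\le t^2\Gamma(\mathcal V')$. Since $d_k(x^*)\in3R\operatorname{aco}\mathcal A$, Assumption 1 gives
$$
\max\{1,R^2/\chi^2\}\,\Gamma_0\le\Gamma\le9R^2\Gamma_0 . \tag{2}
$$

## III. Curvature-Based Solver with Differential Privacy

The first solver follows [6], [7] in shaping its noise by $A^{-1}$. It supplies the pilot estimate for Section IV.

**Algorithm 1 (curvature-based solver).**
*Input:* $(A,B)$, budgets $\epsilon_1\in(0,1]$ and $\delta_1\in(0,1/2)$, threshold $\Delta_0$.

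1. Set $\hat\Delta=\Delta+\mathrm{Lap}(8\mu/\epsilon_1)$. If $\hat\Delta<\Delta_0$ or $\Delta=0$, abort.
2. Set $\hat R=R\exp\big(\mathrm{Lap}(24\mu/(\epsilon_1\hat\Delta))\big)$.
3. Draw $\tilde x\sim\mathcal N(x^*,\sigma_1^2C)$, where $\sigma_1=9\mu\hat R/\big(\hat\Delta^{1/2}\bar\kappa_{\epsilon_1/4}(\delta_1/8)\big)$.

*Output:* $(\hat\Delta,\hat R,\tilde x)$.

**Theorem 1.** Let $\ell_1=\log(8K/\delta_1)$. There is a universal $c_1$ such that the following hold if $\Delta_0\ge c_1\mu\ell_1/\epsilon_1$.

i) **(Privacy)** Algorithm 1 is $(\epsilon_1,\delta_1)$-differentially private.

ii) **(Accuracy)** On every instance, with probability at least $1-\delta_1$, either the algorithm aborts and $\Delta<2\Delta_0$, or it does not abort and
$$
\max\Big\{\Big|\frac{\Delta}{\hat\Delta}-1\Big|,\ \Big|\frac{\hat R}{R}-1\Big|,\ \frac{\|\tilde x-x^*\|_{\mathcal A}}{R}\Big\}\le\frac{c_1\mu\ell_1}{\epsilon_1\hat\Delta}.
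$$

**Remark 1.** The noise of Algorithm 1 ignores the loss and can be far from the benchmark. However, $\tilde x$ is accurate enough that the public vectors $d_k(\tilde x)$ can replace $d_k(x^*)$ in (1). It remains to solve (1) without revealing $A$.

## IV. Factorization-Based Solver with Differential Privacy

Fix $\epsilon,\epsilon_0,\eta\in(0,1]$ and $\delta,\delta_0\in(0,1/2)$. With $c_0$ a sufficiently large universal constant, put
$$
\xi=\frac{\eta}{100},\qquad \ell=\log\frac{10K}{\eta\delta_0},\qquad \Delta_0=\frac{c_0\,\chi\,\mu\,\ell^3}{\eta^4\epsilon_0}. \tag{3}
$$

Given the output of Algorithm 1, let $\mathcal D=\{u_1,\dots,u_J\}$ list the vectors $d_k(\tilde x)$ and the vectors $\hat Ra/\chi$, $a\in\mathcal A$. Then $m\le J\le2K$. Put
$$
\tau_0=\frac{\xi^2}{m},\qquad\tau_1=\frac{8J}{\xi},\qquad L=\log\frac{\tau_1}{\tau_0},\qquad\zeta=\frac{\xi\hat\Delta}{32L\hat R^2}.
$$
Let $\bar Q$ be the multiple of $Q$ chosen in step 2 below. For weights $w\in(0,8]^J$, define
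$$
V=\sum_jw_jCu_ju_j^\top C,\qquad N_\tau=\Big(\frac{\bar Q}{\tau^2}+\frac{\zeta A}{\tau}\Big)^{-1},
$$
$$
X(w)=\frac2\pi\int_{\tau_0}^{\tau_1}(V+N_\tau)^{-1}d\tau,\qquad Y(w)=CX(w)C,\qquad g_j(w)=u_j^\top Y(w)u_j. \tag{4}
$$

For $\zeta=0$ and the range $(0,\infty)$, the integral is the matrix geometric mean of $\bar Q$ and $V^{-1}$ [15]. Its inverse then minimizes the Lagrangian $\operatorname{tr}(\bar Q\Sigma)+\operatorname{tr}(V\Sigma^{-1})$ of (1). The added term $\zeta A/\tau$ makes $X$ stable in the data as long as all $g_j$ are bounded. The algorithm therefore keeps them bounded throughout.

**Algorithm 2 (factorization-based solver).**
*Input:* $(A,B)$, the loss, and the parameters above.

1. Run Algorithm 1 with $(\epsilon_0/4,\delta_0/10,\Delta_0)$. Abort if it aborts.
2. Set $G=\max_j\|Cu_j\|_Q^2$, $\hat G=G\exp(\mathrm{Lap}(1/(10\ell)))$ and $\bar Q=3Q/(2\hat G)$.
3. Set $w=(8,\dots,8)$, $T=\lceil6\xi^{-2}\log(14J)\rceil$ and $k_0=\lceil8\xi^{-2}\log(20JT(T+1)/\delta_0)\rceil$.
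4. Run $T$ phases. In each, record $w$, multiply it by $e^{-\xi}$, and make all indices active. Then repeat the following while some index is active.
   - Draw $k_0$ independent vectors $z\sim\mathcal N(0,Y(w))$, and let $\hat g_j$ be the average of $(u_j^\top z)^2$.
   - Deactivate each $j$ with $\hat g_j\le1$ or $w_j=8$.
   - Multiply each remaining active weight by $e^{\xi}$.
5. Let $w^\circ$ be the recorded vector with the smallest sum.

*Output:* $\hat x\sim\mathcal N(x^*,\sigma^2X(w^\circ)^{-1})$, where $\sigma=(1+3\xi)\mu/\bar\kappa_\epsilon(\delta)$.

A phase has at most $T+1$ sampling rounds, so (4) is evaluated $O(\eta^{-4}\ell^2)$ times.

**Theorem 2.** Algorithm 2 has the following properties.

i) **(Privacy)** It is $(\epsilon+\epsilon_0,\delta+\delta_0)$-differentially private.

ii) **(Accuracy)** Suppose that Assumption 1 holds and $\Delta\ge2\Delta_0$. There is an event $\mathcal E$ of probability at least $1-\delta_0$, determined before the last draw, on which the algorithm does not abort and
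$$
\mathbb E[\hat x\mid\mathcal E]=x^*,\qquad \mathbb E\big[\|\hat x-x^*\|_Q^2\mid\mathcal E\big]\le(1+\eta)\frac{\mu^2\,\Gamma}{\bar\kappa_\epsilon(\delta)^2}.
$$

**Remark 2.** Under entrywise adjacency, $\|x^*\|_\infty\le1/2$ implies $\Gamma=\Gamma_0$. The solver then matches, within $1+\eta$, the optimal Gaussian factorization mechanism for a *public* Hessian.

The next result applies to all solvers, including biased ones tailored to the instance. *Risk* means expected loss.

**Theorem 3.** There is a universal $c>0$ such that the following hold for $A\succ0$, $\epsilon\le1$ and $\delta\le c\epsilon$. In i) and ii), assume $\Delta\ge\mu\sqrt{\log(2K)}/(c\epsilon)$.

i) **(Any adjacency)** There is a set of instances with Hessian $A$, whose solutions are within $1$ of $x^*$ in $\|\cdot\|_{\mathcal A}$, on which every $(\epsilon,\delta)$-private solver has worst-case risk at least $c\mu^2\Gamma_0/\epsilon^2$.

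ii) **(Entrywise adjacency, $\beta=0$)** There is a set of instances on which every such solver has worst-case risk at least $c\mu^2\Gamma/\epsilon^2$. Its members differ from $(A,B)$ only in $B$, or only in one row and column of $A$. Each has margin at least $\Delta/8$, and its value of $\Gamma$ is at most $1/c$ times that of $(A,B)$.

iii) **(Margin; entrywise adjacency, $\beta=0$)** Every such solver has infinite worst-case risk on the positive definite instances within $\lceil\Delta/\mu\rceil+1$ adjacent steps of $(A,B)$.

The bounds remain valid if an event of probability at most $c$ is discarded on each instance.

Take $\epsilon_0=\epsilon$, $\delta_0=\delta$ and $\eta=1$, and halve the budgets. Under the hypotheses of both theorems, and with $\Delta\ge16\Delta_0$, Algorithm 2 is optimal on the set in ii) up to $O(\log(1/\delta))$. By (2), the same holds in i) when $R=O(1)$ and $\chi\ge2R$. By iii), a margin of order $\mu/\epsilon$ is needed for any finite guarantee on the instances within $1/\epsilon$ steps.

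## V. Case Studies

**The plug-in solver.** The second solver of [1] returns $-\hat A^{-1}\hat B$, where the coefficients carry independent Gaussian noises of some variance $\nu^2$. Given $\hat A$, its mean-square error is at least $\nu^2\big((\hat A^{-1})_{11}\big)^2$. Given the entries other than $\hat A_{11}$, the Schur complement $1/(\hat A^{-1})_{11}$ is Gaussian and has positive density at zero. The mean-square error left open in [1] is therefore infinite. Below we compare with the more favorable variant that uses $A$ exactly.

**A cyclic system.** Take entrywise adjacency, $\|x^*\|_\infty\le1/2$, and $A=\rho(L_{\rm c}+m^{-2}I)$, where $L_{\rm c}$ is the Laplacian of the $m$-cycle. The eigenvalues have order $\rho(1+|j|)^2/m^2$, $|j|\le m/2$. Thus $\Delta\asymp\rho/m$, while $\lambda_{\min}(A)=\rho/m^2$. For fixed $\eta$, Theorem 2 applies once $\rho\gtrsim m\mu\ell^3/\epsilon_0$. The first solver of [1] requires $\rho>\sqrt n\,m^3\mu$.

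For circulant $Q$, a multiple of $Q^{-1/2}C$ is feasible in (1) with value $(\operatorname{tr}Q^{1/2}C)^2/m$. It is optimal by (8) below with equal weights. This gives the following orders of error, in units of $\mu^2/\bar\kappa_\epsilon(\delta)^2$.

| Noise | $Q=I$ | $Q=A$ |
|---|---|---|
| Independent on $B$, with $A$ exact | $m^4/\rho^2$ | $m^2/\rho$ |
| Best multiple of $A^{-1}$ | $m^3/\rho^2$ | $m^2/\rho$ |
| Algorithm 2 | $m^3/\rho^2$ | $m\log^2m/\rho$ |

**Electrical networks.** Let $\mathcal A$ be the edge vectors of a public connected graph with one grounded vertex, with moves $(aa^\top,0)$ and $(0,a)$. Both conductances and demands are private. Here $h$ is the largest effective resistance of an edge. Theorem 2 thus applies to every such graph whose conductances are at least $2\Delta_0$ and whose edge potential differences are at most $\chi$.

**Regression.** Let features lie in $\mathcal A$ and labels in $\{\pm1\}$. With $\mu=1$, the moves $(aa^\top,\pm a)$ and $(0,a)$ cover the addition or removal of a record. Theorem 2 applies when all leverages $a^\top Ca$, $a\in\mathcal A$, are at most $1/(2\Delta_0)$ and all predictions are bounded by $\chi$.

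## VI. Conclusion

Once the margin is polylogarithmically many times $\chi\mu/\epsilon_0$, the Gaussian noise for a least-squares solution can be shaped almost optimally without revealing the Hessian. For the adjacency of [1] and public quadratic losses, this determines the local minimax error up to $O(\log(1/\delta))$. We have not optimized the constants or the powers of $\ell$ and $\eta$ in (3). Indefinite systems, and solvers that work without encrypted aggregation, remain open.

## Appendix

### A. Preliminary facts

Primes refer to an adjacent instance $(A,B)+t(E_k,b_k)$, whose solution is $x'$. We have
$$\Delta=\max\Big\{0,\min_{\|x\|_{\mathcal A}=1}x^\top Ax\Big\},$$
so $|\Delta-\Delta'|\le2\mu$. If both Hessians are positive definite, then
$$
x'-x^*=-tCd_k(x')=-tC'd_k(x^*),\qquad C'=C(I-tE_kC'). \tag{5}
$$
Also $|a^\top Ca'|\le h$ for $a,a'\in\mathcal A$, and $\|C^{1/2}E_kC^{1/2}\|_F\le2h$.

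We use basic composition in the following standard form. Fix an ordered pair of adjacent instances. A stage need only satisfy its privacy inequality for earlier outputs outside a set of probability $p$ under the first instance, provided $p$ is added to the total $\delta$.

For positive definite matrices, let $\operatorname{dist}(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F$. This is invariant under joint inversion and scaling. It is at most $\int\|\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}\|_F\,dt$ along any path joining the two matrices [15, Ch. 6]. The next lemma is a moment calculation in the style of [16].

**Lemma 1.** Two runs each draw at most $M$ centered Gaussian vectors, with covariances determined by the earlier draws. Let $\epsilon'\le1\le\ell'$. Suppose that, except with probability $p$ under the first run, the two covariances are at every step within distance
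$$\omega=\frac{\epsilon'}{8\sqrt{\ell'(M+\ell')}}.$$
Then the privacy inequality holds with parameters $(\epsilon',e^{-\ell'}+p)$.

*Proof.* Let $\lambda=2\ell'/\epsilon'$, so that $\lambda\ge1$ and $\lambda\omega\le1/4$. Under $\mathcal N(0,1)$, its likelihood ratio to $\mathcal N(0,e^u)$, $|u|\le\omega$, has $\lambda$-th moment
$$e^{\lambda u/2}\big(1-\lambda(e^{-u}-1)\big)^{-1/2}\le e^{2\lambda^2u^2}.$$
Diagonalize each pair of covariances. The log-likelihood ratio $Z$, summed over the steps with distance at most $\omega$, then satisfies $\mathbb Ee^{\lambda Z}\le e^{2M\lambda^2\omega^2}\le e^{\ell'}$. Hence $\mathbb P(Z>\epsilon')\le e^{-\ell'}$. ∎

### B. Proof of Theorem 1

Releasing $\hat\Delta$ costs $\epsilon_1/4$. Except with probability $\delta_1/4$, both Laplace variables are at most $\ell_1$ times their scales in absolute value. Assume this. If $\hat\Delta<\Delta_0$, both runs abort and $\Delta<2\Delta_0$.

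Otherwise put $\varrho=\mu\ell_1/(\epsilon_1\hat\Delta)\le1/c_1$. Then $|\Delta/\hat\Delta-1|\le8\varrho$. The segment from $A$ to $A'$ is positive definite, with $h\le2/\hat\Delta$ on it. By (5),
$$\|x'-x^*\|_{\mathcal A}\le6\mu\min\{R,R'\}/\hat\Delta. \tag{6}$$
Thus $|\log(R'/R)|\le6\mu/\hat\Delta$, so step 2 costs $\epsilon_1/4$. Moreover $|\log(\hat R/R)|\le24\varrho$.

In step 3, $\|x'-x^*\|_A\le3\mu R'\sqrt h\le9\mu\hat R/\hat\Delta^{1/2}$. Changing the mean therefore costs $(\epsilon_1/4,\delta_1/8)$. Since $\operatorname{dist}(C,C')\le4\mu/\hat\Delta$, changing the covariance costs the same, by Lemma 1 with $M=1$. Chaining and composition prove i).

Finally, $\|\tilde x-x^*\|_{\mathcal A}\le\sigma_1\sqrt{2h\ell_1}=O(\varrho R)$ except with probability $\delta_1/4$. This proves ii). ∎

### C. Proof of Theorem 2

Fix a non-aborting output of step 1 that satisfies Theorem 1 ii). By (3) and (6), we have $h\le2/\hat\Delta$ on the segment from $A$ to $A'$, and
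$$
\hat R\le(1+\xi)R,\qquad \|x^*-\tilde x\|_{\mathcal A},\ \|x'-\tilde x\|_{\mathcal A}\le\frac{\xi\hat R}{\chi},\qquad\mathcal D\subseteq4\hat R\operatorname{aco}\mathcal A. \tag{7}
$$
Write $S=\sum_jw_j$. The choice of $\zeta$ gives $\zeta u_j^\top Cu_j\le\xi/L$ on the segment, so $\zeta\operatorname{tr}(VA)\le\xi S/L$.

By (5) and (7), $C'u_j\in(1+16\mu\chi/\hat\Delta)\,C\operatorname{aco}\mathcal D$. Also $Q'\preceq(1+4\mu/\hat\Delta)Q$. Both statements hold with the instances exchanged. Hence $|\log(G'/G)|=O(\mu\chi/\hat\Delta)$, and step 2 costs at most $\epsilon_0/4$.

Except with probability $\delta_0/10$, we have $\max_j\|Cu_j\|^2_{\bar Q}\in[1,2]$. Assume this too. Let $\gamma$ be the value of (1) for the set $\mathcal D$ and the loss $\bar Q$. Then $1\le\gamma\le2m$, where the upper bound comes from $\Sigma=2\bar Q^{-1}$.

**Lemma 2 (monotonicity and error).** For $w\in(0,8]^J$:

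(a) Each $g_j$ is nonincreasing in every weight, and $g_j(e^{-\xi}w)\le e^\xi g_j(w)$.

(b) If $w_j=8$, then $g_j(w)\le1$.

(c) $\sum_jw_jg_j(w)\le\sqrt{\gamma S}+\xi S$.

(d) $\operatorname{tr}(\bar QX(w)^{-1})\le(1+2\xi)(\sqrt{\gamma S}+\xi)$.

*Proof.* Part (a) holds for all positive weights, because inversion reverses the semidefinite order. For (b), the integrand of $g_j$ is at most $\min\{1/w_j,2/\tau^2\}+\xi/(L\tau)$. So $g_j\le(4/\pi)\sqrt{2/w_j}+\xi$.

Let $s_i^2$ be the eigenvalues of $V^{1/2}\bar QV^{1/2}$. For the optimal $\Sigma$, the Cauchy–Schwarz inequality for the nuclear norm gives
$$
\sum_is_i=\|\bar Q^{1/2}V^{1/2}\|_*\le\sqrt{\operatorname{tr}(\bar Q\Sigma)\operatorname{tr}(V\Sigma^{-1})}\le\sqrt{\gamma S}. \tag{8}
$$
With $\psi(x)=x/(1+x)$,
$$V^{1/2}XV^{1/2}=\frac2\pi\int_{\tau_0}^{\tau_1}\psi\big(V^{1/2}N_\tau^{-1}V^{1/2}\big)\,d\tau.$$
Since $0\le\psi'\le1$, we have $\operatorname{tr}\psi(M_1+M_2)\le\operatorname{tr}\psi(M_1)+\operatorname{tr}M_2$ for $M_1,M_2\succeq0$. Therefore $\operatorname{tr}(VX)\le\sum_is_i+\xi S$, which gives (c).

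The function $\psi$ is operator monotone. Dropping the term $\zeta A/\tau$ thus yields $\operatorname{tr}(\bar QX^{-1})\le\sum_iF(s_i)$, where
$$F(s)^{-1}=\frac2\pi\int_{\tau_0}^{\tau_1}\frac{d\tau}{s^2+\tau^2}.$$
The function $F$ is increasing, and $F(s)\le s/(1-4\xi/\pi)\le(1+2\xi)s$ on $[\tau_0/\xi,\xi\tau_1]$. Also $s_i^2\le2S\le(\xi\tau_1)^2$. Hence $F(s_i)\le(1+2\xi)\max\{s_i,\xi/m\}$, and (d) follows. ∎

**Lemma 3 (stability).** Keep $w$ and all previously released quantities fixed. If $\max_jg_j(w)\le2$, then $\operatorname{dist}(X,X')$ and $\operatorname{dist}(Y,Y')$ are $O\big(\mu\chi L/(\hat\Delta\sqrt\xi)\big)$.

*Proof.* Differentiate along $A+tE$, $E=E_k$, supposing for now that $\max_jg_j\le4$. Put $D=-CE$ and $X_\tau=(V+N_\tau)^{-1}$. Then $\dot C=DC=CD^\top$ and $\dot V=DV+VD^\top$. Using $VX_\tau=I-N_\tau X_\tau$, we obtain
$$
\dot X=-XD-D^\top X+H,\qquad\dot Y=CHC,
$$
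$$
H=\frac2\pi\int_{\tau_0}^{\tau_1} X_\tau\big(DN_\tau+N_\tau D^\top-\dot N_\tau\big)X_\tau\,d\tau .
$$

For $\tau'\le2\tau$ we have $X_{\tau'}\succeq X_\tau/4$. Such $\tau'$ fill a subinterval of $[\tau_0,\tau_1]$ of length at least $\tau/2$. Hence $\tau X_\tau\preceq13X$, and
$$
\|X^{-1/2}HX^{-1/2}\|_F\le13\int_{\tau_0}^{\tau_1}\Big(2\|X_\tau^{1/2}DN_\tau X_\tau^{1/2}\|_F+\|X_\tau^{1/2}\dot N_\tau X_\tau^{1/2}\|_F\Big)\frac{d\tau}\tau. \tag{9}
$$

The matrix $N_\tau^{-1}$ is a fixed positive semidefinite matrix plus $\theta A$, with $\theta\ge\zeta/\tau$. So $\dot N_\tau=-\theta N_\tau EN_\tau$ and $\theta N_\tau\preceq C$. Since $X_\tau\preceq N_\tau^{-1}$, the last norm in (9) is at most $\|C^{1/2}EC^{1/2}\|_F\le2h$. Its integral is at most $2hL$.

For the first norm, $E$ is a sum of at most two terms $aa'^\top$. We have
$$\|X_\tau^{1/2}N_\tau a'\|^2\le a'^\top N_\tau a'\le\tau h/\zeta.$$
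Also $a^\top Ya\le4\chi^2/\hat R^2$, because $\hat Ra/\chi\in\mathcal D$. By Cauchy–Schwarz, each term contributes at most
$$
\sqrt{\frac h\zeta}\int_{\tau_0}^{\tau_1}\|X_\tau^{1/2}Ca\|\frac{d\tau}{\sqrt\tau}\le\sqrt{\frac{\pi hL}{2\zeta}\,a^\top Ya}=O\Big(\frac{\chi L}{\hat\Delta\sqrt\xi}\Big).
$$
This bounds the left side of (9), which equals $\|Y^{-1/2}\dot YY^{-1/2}\|_F$.

To handle $\dot X$, note that $V\preceq\operatorname{tr}(VA)\,C\preceq\tau_1C/\zeta$ and $N_{\tau_1}\preceq\tau_1C/\zeta$. Thus $X\succeq\tau_1X_{\tau_1}/13\succeq\zeta A/26$. It follows that
$$\|X^{1/2}DX^{-1/2}\|_F\le2\max_{a\in\mathcal A}\sqrt{a^\top Ya}\,\sqrt{26h/\zeta},$$
which obeys the same bound.

Finally, $|\frac d{dt}\log g_j|\le\|Y^{-1/2}\dot YY^{-1/2}\|_F$. By (3) and continuity, $\max_jg_j$ cannot reach $4$ for $|t|\le\mu$. Integrating along the segment completes the proof. ∎

Call a sampling round *accurate* if $|\hat g_j/g_j-1|\le\xi$ for all $j$. Each estimate fails with probability at most $2e^{-k_0\xi^2/8}$, by the chi-square tail bound. So all rounds are accurate except with probability $\delta_0/10$.

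**Lemma 4 (convergence).** Suppose that all rounds are accurate. Then $\max_jg_j\le2$ whenever samples are drawn, $\max_jg_j(w^\circ)\le1/(1-\xi)$, and $\sum_jw_j^\circ\le e^\xi\gamma/(1-4\xi)^2$.

*Proof.* Initially all $g_j\le1$. When index $j$ is deactivated, $g_j\le1/(1-\xi)$, and later raises only decrease $g_j$. This bound therefore holds at every recorded vector. Within a phase it is exceeded by a factor of at most $e^\xi$. This proves the first two claims.

For the third, consider
$$
\varphi(w)=\frac2\pi\int_{\tau_0}^{\tau_1}\log\det(I+VN_\tau^{-1})\,d\tau,\qquad Z(w)=3\gamma+(1-2\xi)S-\varphi(w).
$$
We have $\partial\varphi/\partial w_j=g_j$. Integrating Lemma 2(c) along a ray gives $0\le\varphi\le2\sqrt{\gamma S}+\xi S$. Hence $1\le\gamma\le Z\le3\gamma+S$. In particular, $Z\le14J$ initially.

While weights are being raised, each raised index has $g_j\ge e^{-\xi}/(1+\xi)\ge1-2\xi$. So raising does not increase $Z$.

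Now consider the shrinking step, and let $S_-=e^{-\xi}S$ be the new sum. By Lemma 2(a) and (c), this step decreases $Z$ by at least
$$(e^\xi-1)\big[(1-3\xi)S_--\sqrt{\gamma S_-}\big].$$
If $S_-\ge\gamma/(1-4\xi)^2$, the decrease is at least $\xi^2S_-\ge\xi^2Z/5$. If that held in all $T$ phases, we would reach $Z\le14Je^{-T\xi^2/5}<1$, which is impossible. ∎

*Privacy.* Step 4 draws $M=O(\xi^{-6}\ell^3)$ vectors, and the weights are functions of those draws. By Lemmas 3 and 4, the covariances on adjacent instances are within distance $O(\mu\chi\ell/(\Delta_0\sqrt\xi))$, except with probability $\delta_0/10$. With $\epsilon'=\epsilon_0/4$ and $e^{-\ell'}=\delta_0/10$, Lemma 1 permits a distance of order $\epsilon_0\xi^3/\ell^2$. By (3), step 4 therefore costs $(\epsilon_0/4,\delta_0/5)$.

For the last draw, (7) gives $d_k(x')=d_k(\tilde x)+E_k(x'-\tilde x)\in(1+2\xi)\operatorname{aco}\mathcal D$. By (5) and Lemma 4,
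$$\|x'-x^*\|_{X(w^\circ)}\le\frac{(1+2\xi)\mu}{\sqrt{1-\xi}}\le(1+3\xi)\mu.$$
Changing the mean thus costs $(\epsilon,\delta)$. Changing the covariance costs $(\epsilon_0/4,\delta_0/10)$, by Lemmas 1 and 3. Together they cost $(\epsilon+\epsilon_0/4,\ \delta+e\delta_0/10)$.

The exceptional events of steps 1, 2 and 4 add $3\delta_0/10$. Summing the costs of all stages proves i).

*Accuracy.* Let $\mathcal E$ exclude those three exceptional events. Since $\Delta\ge2\Delta_0$, there is no abort on $\mathcal E$. The last draw is centered at $x^*$. By Lemmas 2(d) and 4, and since $\gamma\ge1$,
$$\operatorname{tr}(\bar QX(w^\circ)^{-1})\le(1+2\xi)(1+6\xi)\gamma.$$
Assumption 1 and (7) give $\mathcal D\subseteq(1+3\xi)\operatorname{aco}\{d_k(x^*)\}$, so $\Gamma(\mathcal D)\le(1+3\xi)^2\Gamma$. Rescaling from $\bar Q$ to $Q$, the error exceeds the benchmark by a factor of at most
$$(1+3\xi)^4(1+2\xi)(1+6\xi)\le e^{20\xi}\le1+\eta.$$
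This proves ii). ∎

### D. Proof of Theorem 3

Put $s=\mu\lceil1/\epsilon\rceil$. Suppose two instances are $k\le10\lceil1/\epsilon\rceil$ steps apart. Iterating the privacy inequality gives $\mathbb P'(S)\ge e^{-k\epsilon}\mathbb P(S)-k\delta$ for every event $S$. Their outputs can therefore be coupled to agree with probability at least $e^{-20}-20c$. For small $c$, this stays above a positive constant after removing the discarded events.

Let $I_y$ be instances with solutions $x^*+y$. Draw $y$ from a Gaussian on a subspace, conditioned on a set $\mathcal Y$ of probability at least $0.9$. Call a vector $v$ in that subspace *admissible* if:

- its Mahalanobis length for this Gaussian is at most $0.35$; and
- $I_y$ and $I_{y+v}$ are at most $10\lceil1/\epsilon\rceil$ steps apart whenever $y,y+v\in\mathcal Y$.

The laws of $y$ and $y+v$ are then within $1/2$ in total variation. Let $r=\hat x-x^*-y$, set to zero on the discarded event. Two copies of $r$ can be coupled to differ by exactly $v$ with constant probability. Hence the risk is infinite, or
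$$
W:=\mathbb E[rr^\top]\succeq c'vv^\top\quad\text{for every admissible }v, \tag{10}
$$
with $c'>0$ universal. The worst-case risk is at least $\operatorname{tr}(QW)$.

*i)* Take $I_y=(A,B-Ay)$, the Gaussian $\mathcal N(0,100s^2hC)$, and $\mathcal Y=\{\|y\|_{\mathcal A}\le1\}$. The margin condition gives $\mathcal Y$ probability at least $0.9$. Every $sCa$, $a\in\mathcal A$, is admissible. By (10), $W/(c's^2)$ is feasible for $\Gamma_0$, which proves i).

*ii)* If $R=1$, use i) and (2). Otherwise write $x=x^*$ and choose $q$ with $|x_q|=R$. By (2) with $\chi=2$, it suffices to work with $R^2\Gamma_0$ in place of $\Gamma$.

For $y$ with $y_q=0$, put $u=Ay/x_q$ and $I_y=(A_y,B)$, where
$$
A_y=A-ue_q^\top-e_qu^\top+\frac{y^\top A(x+y)}{x_q^2}\,e_qe_q^\top .
$$
Direct multiplication gives $A_y(x+y)=Ax=-B$.

Let $\Sigma_*$ attain $\Gamma_0$, and put $\Lambda=A/h+\Sigma_*^{-1}+Axx^\top A/R^2$. On $\{y_q=0\}$, take the Gaussian with density proportional to $\exp(-y^\top\Lambda y/(200s^2R^2))$. Its covariance is at most $100s^2R^2\Lambda^{-1}$. By the margin condition, the following hold together with probability at least $0.9$:
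$$
\|y\|_\infty\le R,\qquad\|y\|_Q^2\le10^4s^2R^2\Gamma_0,\qquad|x^\top Ay|/R^2\le1/(8h).
$$
These conditions define $\mathcal Y$.

We first check that these instances resemble $(A,B)$. With $U=I+ye_q^\top/x_q$,
$$A_y=(UCU^\top)^{-1}+\frac{x^\top Ay}{x_q^2}\,e_qe_q^\top.$$
The diagonal entries of $UCU^\top$ are at most $4h$. Its $p$-th column is $z+(z_q/x_q)y$, where $z=C(e_p+(y_p/x_q)e_q)$. By the Sherman–Morrison formula, $A_y$ is positive definite with margin at least $\Delta/8$, and the columns of $A_y^{-1}$ lie in
$$4\operatorname{aco}\{Ce_p\}+[-4h/R,\,4h/R]\,y.$$
Thus its value of $\Gamma_0$ is at most $32\Gamma_0+32h^2\|y\|_Q^2/R^2=O(\Gamma_0)$. Its value of $R$ is at most $2R$.

Next, let $j$ maximize $|C_{jq}|$, and put
$$\alpha_p=C_{pq}/C_{jq},\qquad v_p=sx_qC(e_p-\alpha_pe_j).$$
Then $|\alpha_p|\le1$ and $(v_p)_q=0$. Since $\|Ce_p\|_\Lambda^2\le3$, the Mahalanobis length of $v_p$ is at most $\sqrt{12}/10<0.35$.

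Passing from $y$ to $y'=y+v_p$ inside $\mathcal Y$ changes at most two off-diagonal coefficients, each by at most $s$. It changes the $(q,q)$ entry by at most
$$2s+|v_p^\top A(x+y+y')|/R^2\le8s.$$
So $v_p$ is admissible. By (10), the matrix $2W/(c's^2R^2)+2Ce_je_j^\top C$ is feasible for $\Gamma_0$. Either $\operatorname{tr}(QW)\ge c's^2R^2\Gamma_0/4$, which is the desired bound, or $\|Ce_j\|_Q^2\ge\Gamma_0/4$.

To cover the second case, add one more instance to the set. Let $i$ maximize $\|Ce_i\|_Q$, and take $(A+sE,B)$ with
$$E=e_ie_q^\top+e_qe_i^\top-(x_i/x_q)e_qe_q^\top.$$
It is at most $2\lceil1/\epsilon\rceil$ steps from $I_0=(A,B)$ and has margin at least $\Delta/2$. Since $Ex=x_qe_i$, its solution is $x-sx_qC'e_i$, where $C'=(A+sE)^{-1}$. As in (5), each column of $C'-C$ lies in $6sh\operatorname{aco}\{Ce_p\}$. Hence $R^2\Gamma_0$ grows by at most a constant factor, and the two solutions are at least $sR\|Ce_i\|_Q/2$ apart in $\|\cdot\|_Q$. Coupling the two outputs gives risk $\Omega(s^2R^2\Gamma_0)$ on one of them.

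*iii)* Choose $p$ with $C_{pp}=h$, and let $0\le t<\Delta$. The instances $(A-te_pe_p^\top,B)$ and $(A-te_pe_p^\top,B+\mu e_p)$ are adjacent and positive definite. Their solutions differ by $\mu Ce_p/(1-th)$, which diverges as $t\uparrow\Delta$. Their outputs can be coupled to agree with constant probability, so the risk is unbounded. ∎
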